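\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}
\title{On the nonlinear matrix equation $X+A^{H}\overline{X}^{-1}A=Q$ and a closed-form separability criterion for bipartite Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
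We show that the solvability problem for the conjugate nonlinear matrix equation is equivalent to the separability problem for faithful bipartite Gaussian quantum states. This gives a criterion with no unknown matrices, valid for all bipartite Gaussian states of finitely many modes: a covariance matrix $V$ is separable if and only if $\|V^{-1/2}(J\oplus\lambda J)V^{-1/2}\|\leq 1$ for every $\lambda$ on the unit circle, where $J$ is the standard symplectic matrix. The points $\lambda=1$ and $\lambda=-1$ give the uncertainty relation and the partial transposition test. It follows that bipartite separability of a rational $V$ can be decided exactly in polynomial time. It also follows that $\sqrt2\,V$ is separable whenever $V$ has positive partial transpose, and the constant $\sqrt2$ is sharp. For any number of parties, matrix-valued versions of the test determine which Gaussian states can be made from unlimited copies of a given one by Gaussian local operations and classical communication. For three parties, tests of bounded size do not characterize separability, and deciding whether $V$ is interior to the separable set is polynomial-time equivalent to general strict semidefinite feasibility.
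\end{abstract}

\begin{keyword}
Nonlinear matrix equation \sep Sherman Morrison Woodbury formula \sep Maximal positive definite solution \sep Doubling algorithm \sep Gaussian state \sep Separability
\MSC 15A24 \sep 65F45 \sep 81P40 \sep 90C22
\end{keyword}
\end{frontmatter}

\section{Introduction}

The subject of this paper is the nonlinear matrix equation (NME)
\begin{align}\label{NME}
X+A^Hf(X)^{-1}A=Q,
\end{align}
in which $A\in\mathbb{C}^{n\times n}$ and $Q>0$ are given and $X>0$ is sought. Inequalities between Hermitian matrices refer to the positive semidefinite order. As in Chiang \cite{Chiang}, $f$ is a continuous map of $\mathbb{C}^{n\times n}$ into itself with four properties:
\begin{itemize}
\item[(a1)] $f\circ f$ is the identity;
\item[(a2)] $f$ is additive;
\item[(a3)] $f$ either preserves all products or reverses all products;
\item[(a4)] $f$ maps positive semidefinite matrices to positive semidefinite matrices.
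\end{itemize}
The leading example is the entrywise conjugation $f(X)=\overline X$. In that case we call Eq.~\eqref{NME} the \emph{conjugate NME}; it was studied in \cite{ZCL,LZL}. Chiang reduced the whole class to the standard equation, where $f$ is the identity. He proved that the iteration
\begin{align}\label{fix}
X^{(1)}=Q,\qquad X^{(k+1)}=Q-A^Hf(X^{(k)})^{-1}A
\end{align}
decreases to the maximal solution whenever a positive definite solution exists, and he accelerated it to any order $r\geq2$.

The standard equation has many applications, whereas the conjugate NME has been motivated mainly by consimilarity. We show that it governs a basic problem of quantum information theory, which can be stated entirely in matrix terms.

Let $J$ denote a direct sum of copies of $\bb 0&1\\-1&0\eb$, of whatever size the context requires. There are $p$ \emph{parties}, and party $j$ holds $n_j$ \emph{modes}. Each mode has a position and a momentum coordinate, called its \emph{quadratures}. Write $\mathbb{R}^N=\mathbb{R}^{2n_1}\oplus\cdots\oplus\mathbb{R}^{2n_p}$, and let $V_{jk}$ denote the corresponding blocks of an $N\times N$ matrix $V$. Let $\Omega_j$ equal $J$ on the $j$th summand and zero on the others, and put $\Omega=\sum_j\Omega_j$.

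A real symmetric $V$ is a \emph{covariance matrix} if $V+i\Omega\geq0$, which forces $V>0$. It is \emph{faithful} if $V+i\Omega>0$. Covariance matrices correspond bijectively to centered Gaussian states. By a theorem of Werner and Wolf \cite{WW} (see \cite[Proposition 1]{Yang} for general $p$), the state is a mixture of product states exactly when
\begin{align}\label{sep}
V\geq\gamma_1\oplus\cdots\oplus\gamma_p\quad\mbox{for some real symmetric $\gamma_j$ with }\gamma_j+iJ\geq0.
\end{align}
We call $V$ \emph{separable} if \eqref{sep} holds. For any real $V>0$ we define
\[
\kappa(V):=\min\{t>0;\ tV\mbox{ is separable}\}.
\]
The minimum is attained by compactness. Thus $V$ is separable if and only if $\kappa(V)\leq1$, and it is interior to the separable set if and only if $\kappa(V)<1$. The number $\min\{1,1/\kappa(V)\}$ is the entanglement measure of Giedke and Cirac \cite{GC}.

For $p=2$, separability implies $V+i(\Omega_1-\Omega_2)\geq0$. This is the \emph{positive partial transpose} (PPT) condition. It is sufficient for $n_1=n_2=1$ \cite{Simon,Duan}, and more generally for $n_1=1$, but not for $n_1=n_2=2$ \cite{WW}. Giedke, Kraus, Lewenstein and Cirac \cite{GKLC} found a nonlinear iteration that settles every case outside a null set. They proved a bound of order $1/\epsilon$ on the number of steps at margin $\epsilon$, and observed logarithmic behavior numerically. Condition \eqref{sep} can also be treated by semidefinite programming \cite{HE}. Lami, Serafini and Adesso \cite{LSA} eliminated one of its two unknown matrices, and remarked that the available conditions have no closed form in general. Recent work still uses the feasibility problem \eqref{sep}; see \cite{MW,Yang}.

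Let $\T$ be the unit circle and $\|\cdot\|$ the spectral norm. For $p=2$ put
\begin{align}\label{g}
M_j:=V^{-1/2}\Omega_jV^{-1/2},\qquad g_V(\lambda):=\|M_1+\lambda M_2\|,\quad\lambda\in\T.
\end{align}
A real $V>0$ is a covariance matrix if and only if $g_V(1)\leq1$, and it is PPT if and only if $g_V(-1)\leq1$. Our main result, Theorem~\ref{main}, says that the rest of the circle completes the criterion:
\[
\kappa(V)=\max_{\lambda\in\T}g_V(\lambda).
\]
For faithful $V$, separability is equivalent to the solvability of an explicit conjugate NME, and its maximal solution supplies $\gamma_1$ and $\gamma_2$. We deduce an exact polynomial-time decision procedure for rational $V$, the sharp bound $\kappa(V)\leq\sqrt2$ for PPT states, and sharp dimension-free accuracy bounds for the iteration of \cite{GKLC}.

We then pass from $\lambda$ to tuples of matrices. The resulting tests describe all states that can be obtained from unlimited copies of $V$ by Gaussian local operations and classical communication (Theorem~\ref{convert}). Earlier conversion criteria concern pure states \cite{GECP} or two modes without communication \cite{EP}. The known no-distillation theorems \cite{ESP,Fiurasek,GC} give necessary conditions. Finally, for three parties the question whether $\kappa(V)<1$ is as hard as an arbitrary strict linear matrix inequality (Theorem~\ref{three}).

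Several ideas are borrowed. The elimination in Lemma~\ref{pair} is that of \cite{Chiang}, and the unit circle condition for the standard equation is due to Ando \cite{Ando} and to Engwerda, Ran and Rijkeboer \cite{ERR}. The closest relative of our formula that we know is the theorem of Wolf, P\'erez-Garc\'ia and Fern\'andez \cite{WPF} on the joint measurability of two binary measurements. There a semidefinite program of the same shape is reduced to a maximization over one angle, and the counterpart of our $\sqrt2$ is Tsirelson's bound.

The next lemma collects the known facts on which the proofs rest.

\begin{Lemma}\label{known}
Let $X$, $Y$, $Q$ be Hermitian, with $Y>0$, and let $\Psi=\bb X&A\\A^H&Y\eb$.
\begin{itemize}
\item[1.] (Schur complement) $\Psi\geq0$ if and only if $X-AY^{-1}A^H\geq0$. If $X>0$, this is also equivalent to $Y-A^HX^{-1}A\geq0$, and to $\|X^{-1/2}AY^{-1/2}\|\leq1$. The same holds with strict inequalities throughout.
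\item[2.] (Sherman Morrison Woodbury formula, SMWF) If $\Psi>0$, then
\[
(Y-A^HX^{-1}A)^{-1}=Y^{-1}+Y^{-1}A^H(X-AY^{-1}A^H)^{-1}AY^{-1}.
\]
\item[3.] (\cite{ERR}) For square $A$, the equation $Z+A^HZ^{-1}A=Q$ has a solution $Z>0$ if and only if $Q+\lambda A+\overline\lambda A^H$ is positive semidefinite for all $\lambda\in\T$ and nonsingular for some $\lambda\in\T$.
\end{itemize}
\end{Lemma}

For a complex matrix $G$ we write $\RR(G):=\bb\re G&\im G\\-\im G&\re G\eb$. The map $\RR$ respects sums and products. For square $G$, a unitary similarity that does not depend on $G$ takes $\RR(G)$ to $G\oplus\overline G$.

Sections 2--4 deal with two parties. Section 2 proves the criterion and the equivalence with Eq.~\eqref{NME}. Section 3 measures the loss incurred by testing finitely many $\lambda$, and Section 4 analyzes two fast iterations. Section 5 treats matrix-valued tests and several parties, and Section 6 concludes.

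\section{A separability criterion based on SMWF}

We first study the pair of equations
\begin{align}\label{sys}
X_1=Q_1-A_1^HX_2^{-1}A_1,\qquad X_2=Q_2-A_2^HX_1^{-1}A_2,
\end{align}
where $Q_1,Q_2>0$. Let $(X_1^{(k)},X_2^{(k)})$ be its fixed-point iterates, with both components updated simultaneously and $(X_1^{(1)},X_2^{(1)})=(Q_1,Q_2)$. Put
\begin{align}\label{psi}
\psi(\lambda):=Q_1-(A_1+\lambda A_2^H)^HQ_2^{-1}(A_1+\lambda A_2^H),\qquad\lambda\in\T.
\end{align}

\begin{Lemma}\label{pair}
Eqs.~\eqref{sys} have a positive definite solution if and only if $\psi\geq0$ on $\T$ and $\psi$ is nonsingular somewhere on $\T$. In that case the iterates decrease to the maximal solution, which is real when the data are real.
\end{Lemma}
\begin{proof}
Let $Y=X_1-A_2Q_2^{-1}A_2^H$. By Lemma~\ref{known}, $Y>0$ holds exactly when $X_1>0$ and the matrix $X_2$ defined by the second equation is positive definite. SMWF then turns the first equation into
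\[
Y+\widehat A^HY^{-1}\widehat A=\widehat Q,
\]
where $\widehat A=A_2Q_2^{-1}A_1$ and $\widehat Q=Q_1-A_1^HQ_2^{-1}A_1-A_2Q_2^{-1}A_2^H$. Since $\psi(\lambda)=\widehat Q-\overline\lambda\widehat A-\lambda\widehat A^H$, the first assertion follows from part 3 of Lemma~\ref{known}.

The right-hand sides of \eqref{sys} are order preserving and bounded above by $(Q_1,Q_2)$. By induction, the iterates decrease and dominate every positive definite solution. Their limit is therefore the maximal solution.
\end{proof}

We also need a block form of the inequality $g_V(\lambda)\leq1$. The matrices $M_j$ are real, so $g_V(\lambda)=g_V(\overline\lambda)=\|\lambda M_1+M_2\|$. Hence $g_V(\lambda)\leq1$ is equivalent to
\begin{align}\label{Psi}
\Psi_V(\lambda):=\bb V&\lambda\Omega_1+\Omega_2\\(\lambda\Omega_1+\Omega_2)^H&V\eb\geq0,
\end{align}
and $g_V(\lambda)<1$ is equivalent to $\Psi_V(\lambda)>0$. Note also that $g_{tV}=g_V/t$.

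\subsection{From covariance matrices to Eq.~\eqref{NME}}

The relevant instance of \eqref{sys} is
\begin{align}\label{sysV}
X_1=V-\Omega_1^\top X_2^{-1}\Omega_1,\qquad X_2=V-\Omega_2^\top X_1^{-1}\Omega_2.
\end{align}
For this instance, $\psi(\lambda)\geq0$ means $g_V(-\lambda)\leq1$, and $\psi(\lambda)>0$ means $g_V(-\lambda)<1$. The following lemma turns any real subsolution into a certificate of separability.

\begin{Lemma}\label{split}
Let $V,X_1,X_2>0$ be real and satisfy \eqref{sysV} with ``$\leq$'' in place of ``$=$''. Define
\begin{align}\label{gamma}
N_1=\frac{V-X_1+X_2}{2},\quad N_2=\frac{V+X_1-X_2}{2},\quad\gamma_j=\big((N_j^{-1})_{jj}\big)^{-1}.
\end{align}
Then $\gamma_j+iJ\geq0$ and $V\geq\gamma_1\oplus\gamma_2$.
\end{Lemma}
\begin{proof}
We have $N_1\geq X_2/2>0$. Since $i\Omega_1$ is Hermitian,
\[
2(N_1+i\Omega_1)\geq X_2+2i\Omega_1+\Omega_1^\top X_2^{-1}\Omega_1=(X_2+i\Omega_1)X_2^{-1}(X_2+i\Omega_1)\geq0.
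\]
The matrix $\gamma_1$ is the Schur complement of the $(2,2)$ block in $N_1$, so $N_1\geq\gamma_1\oplus0$. The same Schur complement in $N_1+i\Omega_1$ equals $\gamma_1+iJ$, which is therefore positive semidefinite. Symmetrically, $N_2\geq0\oplus\gamma_2$ and $\gamma_2+iJ\geq0$. Finally, $V=N_1+N_2$.
\end{proof}

Let $\Theta=\frac12\bb1&-i\\i&1\eb$, so that $\Theta$ and $\overline\Theta$ are complementary orthogonal projections. We attach to $V$ the conjugate NME
\begin{align}\label{conj}
X+A^H\overline X^{-1}A=Q,\qquad A=\Omega_1\otimes\Theta+\Omega_2\otimes\overline\Theta,\quad Q=V\otimes I_2.
\end{align}

\begin{Theorem}\label{main}
Let $p=2$ and let $V>0$ be real.
\begin{itemize}
\item[(1)] $\kappa(V)=\max_{\lambda\in\T}g_V(\lambda)$. In particular, $V$ is separable if and only if
\[
\|V^{-1/2}(J\oplus\lambda J)V^{-1/2}\|\leq1\quad\mbox{for all }\lambda\in\T.
\]
\item[(2)] If $V$ is a faithful covariance matrix, then it is separable if and only if Eq.~\eqref{conj} has a positive definite solution. The maximal solution is then $X_1\otimes\Theta+X_2\otimes\overline\Theta$ with real $X_1,X_2$, and \eqref{gamma} yields matrices satisfying \eqref{sep}.
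\item[(3)] For rational $V$ and rational $t>0$, the sign of $\kappa(V)-t$, including the case of equality, can be computed in time polynomial in the bit length of the input.
\end{itemize}
\end{Theorem}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] Suppose $tV\geq\gamma:=\gamma_1\oplus\gamma_2$ as in \eqref{sep}. Complex conjugation gives $\gamma_j\pm iJ\geq0$, that is, $\|\gamma_j^{-1/2}J\gamma_j^{-1/2}\|\leq1$. Thus $g_\gamma\leq1$ on $\T$, and $\Psi_{tV}(\lambda)\geq\Psi_\gamma(\lambda)\geq0$. This proves $\max g_V\leq\kappa(V)$.

Conversely, let $t>\max g_V$. Then $g_{tV}<1$ on $\T$. By Lemma~\ref{pair}, Eqs.~\eqref{sysV} for $tV$ have a real positive definite solution. By Lemma~\ref{split}, $tV$ is separable. Hence $\kappa(V)\leq\max g_V$.

\item[2.] For real $X_1,X_2$, the conjugate of $X_1\otimes\Theta+X_2\otimes\overline\Theta$ is $X_2\otimes\Theta+X_1\otimes\overline\Theta$. On matrices of this form, Eq.~\eqref{conj} therefore coincides with Eqs.~\eqref{sysV}, and its iterates \eqref{fix} are
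\begin{align}\label{form}
X^{(k)}=X_1^{(k)}\otimes\Theta+X_2^{(k)}\otimes\overline\Theta.
\end{align}
If $V$ is separable and faithful, then $g_V\leq1$ on $\T$ and $g_V(1)<1$, so Lemma~\ref{pair} provides a solution. Conversely, if Eq.~\eqref{conj} is solvable, the iterates \eqref{form} decrease to its maximal solution. That solution has the stated form, and Lemma~\ref{split} applies.

\item[3.] Write $\det(sI+\Psi_{tV}(\lambda))=\sum_lc_l(\lambda)s^l$. The Hermitian matrix $\Psi_{tV}(\lambda)$ is positive semidefinite exactly when all $c_l(\lambda)\geq0$. It is positive definite exactly when, in addition, $c_0(\lambda)>0$. Each $c_l$ is a Laurent polynomial with rational coefficients that is real on $\T$. It is thus a rational polynomial of degree at most $2N$ in $\re\lambda$. These polynomials are obtained in polynomial time by interpolating determinants. Their signs on $[-1,1]$ are determined in polynomial time by univariate real root isolation \cite{BPR}. Now apply part~(1).
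\end{itemize}
\end{proof}

\begin{Remark}\label{meaning}
\par\noindent
\begin{itemize}
\item[1.] Maximizing over $\lambda$ shows that $V$ is separable if and only if
\[
|u^H\Omega_1v|+|u^H\Omega_2v|\leq(u^HVu)^{1/2}(v^HVv)^{1/2}\quad\mbox{for all }u,v\in\mathbb{C}^N.
\]
The right-hand side involves only the variances along $\re u$, $\im u$, $\re v$ and $\im v$. Four suitably chosen variances therefore reveal the entanglement of any entangled bipartite Gaussian state, whatever the number of modes.

\item[2.] Up to a permutation, $\Psi_V(\lambda)=V\otimes I_2+i\Omega_1\otimes S_1+i\Omega_2\otimes S_2$, where
\[
S_1=\bb0&-i\lambda\\i\overline\lambda&0\eb,\qquad S_2=\bb0&-i\\i&0\eb.
\]
For $\lambda=e^{i\theta}$, a unitary similarity takes this pair to $Z=\diag(1,-1)$ and $R^\top ZR$, with $R$ the rotation by $\theta/2$. This gives the test a physical meaning. Take two copies of the state, and let party 2 mix its two shares on beam splitters of angle $\theta/2$. Then $g_V(e^{i\theta})\leq1$ is the PPT condition between the first output copy and the second.
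\end{itemize}
\end{Remark}

\subsection{From Eq.~\eqref{NME} to covariance matrices}

The reverse passage starts by eliminating the second party from \eqref{Psi}.

\begin{Lemma}\label{elim}
Let $V>0$ be real with $V_{22}+iJ>0$, and put
\begin{align}\label{U}
U=V_{11}-V_{12}(V_{22}+iJ)^{-1}V_{12}^\top,\qquad K(\lambda)=\bb0&\lambda J\\-\overline\lambda J&0\eb.
\end{align}
Then $g_V(\lambda)\leq1$ if and only if $\RR(U)+K(\lambda)\geq0$. The same holds with strict inequalities.
\end{Lemma}
\begin{proof}
Grouping the rows and columns of $\Psi_V(\lambda)$ by party gives
\[
\bb\RR(V_{11})+K(\lambda)&\RR(V_{12})\\\RR(V_{12})^\top&\RR(V_{22}+iJ)\eb.
\]
The Schur complement of the last block is $\RR(U)+K(\lambda)$.
\end{proof}

Given Eq.~\eqref{NME}, set $A_1=A$, $Q_1=Q$ and $Q_2=f(Q)$. Set $A_2=f(A)$ if $f$ preserves products, and $A_2=f(A)^H$ if it reverses them. Let $\psi$ be defined by \eqref{psi}.

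\begin{Proposition}\label{converse}
If $\psi$ is nowhere positive definite on $\T$, then Eq.~\eqref{NME} has no positive definite solution. If $\psi(\lambda_0)>0$ for some $\lambda_0\in\T$, there is a faithful covariance matrix $V$ with $n_1=n_2=2n$ such that, for every $\lambda\in\T$,
\[
g_V(\lambda)\leq1\iff\psi(\lambda_0\lambda)\geq0\ \mbox{ and }\ \psi(\lambda_0\overline\lambda)\geq0.
\]
This $V$ is separable if and only if Eq.~\eqref{NME} has a positive definite solution.
\end{Proposition}
\begin{proof}
The map $f$ preserves inverses, adjoints and order \cite[Proposition 1.1]{Chiang}. A solution $X$ of \eqref{NME} therefore gives the solution $(X,f(X))$ of \eqref{sys}. Moreover, all iterates of \eqref{sys} have the form $(X,f(X))$. By Lemma~\ref{pair}, Eq.~\eqref{NME} is solvable exactly when $\psi\geq0$ on $\T$ and $\psi>0$ somewhere. In view of Theorem~\ref{main}, it remains to construct $V$.

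Choose $\epsilon>0$ so small that $I-\epsilon\psi(\lambda_0\lambda)=:Q_0+\lambda A_0+\overline\lambda A_0^H$ is positive definite on $\T$. Let $Y>0$ solve $Y+A_0^HY^{-1}A_0=Q_0$, and put $G_1=Y^{1/2}$ and $G_2=Y^{-1/2}A_0$. Then
\[
I-\epsilon\psi(\lambda_0\lambda)=(G_1+\lambda G_2)^H(G_1+\lambda G_2).
\]
The real skew-symmetric matrices $K_j=\bb0&\RR(G_j)\\-\RR(G_j)^\top&0\eb$ satisfy
\[
\|\lambda K_1+K_2\|=\max\{\|G_1+\lambda G_2\|,\|G_1+\overline\lambda G_2\|\}.
\]
Since $K_1$ is nonsingular, there is a real nonsingular $S$ with $S^\top K_1S=J$. By the normal form of skew-symmetric matrices, there is a real square $C$ with $CJC^\top=3S^\top K_2S$. Define
\[
V=\bb S^\top S+\frac23CC^\top&C\\C^\top&2I\eb>0.
\]
From $(2I+iJ)^{-1}=(2I-iJ)/3$ we obtain $U=S^\top(I+iK_2)S$. By Lemmas~\ref{elim} and~\ref{known}, $g_V(\lambda)\leq1$ is equivalent to $\|\lambda K_1+K_2\|\leq1$, and likewise with strict inequalities. This is the stated equivalence. Also $\psi(\lambda_0)>0$ gives $g_V(1)<1$, so $V$ is faithful.
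\end{proof}

\begin{example}
The PPT entangled state of Werner and Wolf \cite{WW} has $V_{11}=\diag(2,1,2,1)$ and $V_{22}=\diag(2,4,2,4)$. The nonzero entries of $V_{12}$ are $1$ at position $(1,1)$ and $-1$ at positions $(2,4)$, $(3,3)$ and $(4,2)$. Apply Lemma~\ref{elim} to $V+\epsilon I$ with $\epsilon\geq0$, and let $\Delta=(2+\epsilon)(4+\epsilon)-1$. Then $\re U=\diag(u,v,u,v)$, where
\[
u=2+\epsilon-\frac{4+\epsilon}{\Delta},\qquad v=1+\epsilon-\frac{2+\epsilon}{\Delta}.
\]
The matrix $\im U+\lambda J$ couples positions only to momenta, through the block $\bb\lambda&-1/\Delta\\1/\Delta&\lambda\eb$. Its norm is $\max_\pm|\lambda\pm i/\Delta|$, which is largest at $\lambda=i$. So $V+\epsilon I$ is separable if and only if $(1+1/\Delta)^2\leq uv$, that is,
\[
\epsilon^4+9\epsilon^3+24\epsilon^2+18\epsilon\geq2.
\]
The threshold is $0.09786679\ldots$, in agreement with the value found numerically in \cite[Fig.~1]{GKLC}.
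\end{example}

\section{The error analysis of finitely many tests}

For an integer $m\geq2$ put $\kappa_m(V):=\max\{g_V(\lambda);\ \lambda^m=1\}$. The PPT covariance matrices are those with $\kappa_2(V)\leq1$. We begin with a family for which $g_V$ peaks near any prescribed point.

\begin{Lemma}\label{peak}
For each $\alpha\in(0,\pi)$ there are real matrices $V_{\alpha,s}>0$, $s>0$, with $n_1=n_2=2$ such that
\[
g_{V_{\alpha,s}}(\lambda)\rightarrow h_\alpha(\lambda):=\max_\pm|1+\lambda e^{\pm i\alpha}|\quad\mbox{uniformly on $\T$ as }s\rightarrow0.
\]
\end{Lemma}
\begin{proof}
Within each party list the positions before the momenta, so that $J=\bb0&I_2\\-I_2&0\eb$. Let $R$ be the plane rotation by $\alpha$, and put
\[
F=\bb I_4\\R\oplus I_2\eb,\qquad V_{\alpha,s}=(FF^\top+sI_8)^{-1}.
\]
Then $V_{\alpha,s}^{-1/2}\rightarrow(FF^\top)^{1/2}$. By the polar decomposition of $F$, the function $g_{V_{\alpha,s}}$ tends uniformly to the norm of
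\[
F^\top(\Omega_1+\lambda\Omega_2)F=\bb0&I+\lambda R^\top\\-(I+\lambda R)&0\eb.
\]
This norm is $h_\alpha(\lambda)$, because $R$ is normal with eigenvalues $e^{\pm i\alpha}$.
\end{proof}

\begin{Theorem}\label{gap}
Let $p=2$ and $m\geq2$. Every real $V>0$ satisfies
\[
\kappa_m(V)\leq\kappa(V)\leq\sec\Big(\frac{\pi}{2m}\Big)\kappa_m(V).
\]
The constant cannot be lowered, even for $n_1=n_2=2$. In particular, $\sqrt2\,V$ is separable for every PPT covariance matrix $V$, and no smaller factor has this property.
\end{Theorem}
\begin{proof}
Let $H(\varphi)=e^{-i\varphi}M_1+e^{i\varphi}M_2$, so that $\|H(\varphi)\|=g_V(e^{2i\varphi})$. Let $a$ and $b=a+\pi/m$ be consecutive multiples of $\pi/m$ with $a\leq\varphi\leq b$. Then
\[
\sin(b-a)H(\varphi)=\sin(b-\varphi)H(a)+\sin(\varphi-a)H(b).
\]
The two coefficients on the right are nonnegative, with sum at most $2\sin(\pi/2m)$. Hence $\|H(\varphi)\|\leq\sec(\pi/2m)\kappa_m(V)$, and Theorem~\ref{main} gives both inequalities.

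For sharpness take $\alpha=\pi/m$ in Lemma~\ref{peak}. The maximum of $h_\alpha$ on $\T$ is $2$, while its maximum on the $m$th roots of unity is $2\cos(\pi/2m)$. Rescaling to $\kappa_m=1$ turns these examples into covariance matrices.
\end{proof}

\section{Two accelerated iterations}

The first iteration is the nonlinear map of \cite{GKLC}. We show that it is a doubling algorithm on the circle: each step doubles the number of points at which $g_V$ is tested.

\begin{Algorithm}\label{alg1}
\emph{(Testing separability, with the map of \cite{GKLC})}
\begin{enumerate}
\item Set $V^{[0]}=V$.
\item For $k=0,1,\ldots$, stop if $V^{[k]}+i\Omega$ is not positive definite. Otherwise form $U$ from $V^{[k]}$ by \eqref{U} and set $V^{[k+1]}=\RR(U)$, regarded as a matrix with $n_1$ modes for each party.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}
Let $V>0$ be real and $k\geq1$. The matrices $V^{[0]},\ldots,V^{[k]}$ are all defined and faithful if and only if $\kappa_{2^k}(V)<1$. If they are, then
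\[
\kappa(V)<\sec(\pi/2^{k+1})=1+O(4^{-k}),
\]
and this bound is best possible. If they are not, then $\kappa(V)\geq1$.
\end{Theorem}
\begin{proof}
Let $V$ be faithful and $V'=\RR(U)$. By Lemma~\ref{elim}, both $g_V(\lambda)<1$ and $g_V(-\lambda)<1$ hold exactly when $V'\pm K(\lambda)>0$. This means that $V'>0$ and $\|V'^{-1/2}K(\lambda)V'^{-1/2}\|<1$. Now
\[
K(\lambda)=(\lambda J\oplus\overline\lambda J)\,\RR(iI),
\]
and $\RR(iI)$ is an orthogonal matrix commuting with $V'$. The last norm is therefore $g_{V'}(\overline\lambda^2)=g_{V'}(\lambda^2)$. We have shown that
\[
\max\{g_V(\lambda),g_V(-\lambda)\}<1\iff V'>0\mbox{ and }g_{V'}(\lambda^2)<1.
\]
Faithfulness of $V$ is the condition $g_V(1)<1$, so the first assertion follows by induction on $k$. The others follow from Theorem~\ref{gap}.
\end{proof}

The second iteration constructs $\gamma_1$ and $\gamma_2$. Chiang's method of order $r$ \cite[Algorithm 4.2 and Remark 5.1]{Chiang} produces the iterate $X^{(2r^\ell)}$ of \eqref{fix} in $\ell$ steps, each costing $O(r)$ matrix operations. Lemma~\ref{split} needs only a subsolution, so no limit has to be taken.

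\begin{Algorithm}\label{alg2}
\emph{(Computing a separable decomposition)}
\begin{enumerate}
\item Take a real $V>0$, a number $\epsilon\in(0,1/2)$ with $\kappa(V)\leq1-2\epsilon$, and an integer $r\geq2$.
\item Form Eq.~\eqref{conj} for $(1-\epsilon)V$. Apply
$\ell=\lceil\log_r(\epsilon^{-1/2}\ln(8/\epsilon^2))\rceil$
steps of Chiang's method, and write the result as $X_1\otimes\Theta+X_2\otimes\overline\Theta$.
\item Compute $\gamma_1,\gamma_2$ from $V,X_1,X_2$ by \eqref{gamma}.
\end{enumerate}
\end{Algorithm}

\begin{Theorem}
\par\noindent
\begin{itemize}
\item[(1)] Suppose $\kappa:=\kappa(V)<1$, and let $q=\kappa/(1+\sqrt{1-\kappa^2})$. The iterates of \eqref{sysV} satisfy, for $l\geq k$ and $j=1,2$,
\[
0\leq X_j^{(k)}-X_j^{(l)}\leq\delta_kV,\qquad\delta_k=\frac{4q^{2k}}{(1-q)\sqrt{1-\kappa^2}}.
\]
\item[(2)] In exact arithmetic, the output of Algorithm~\ref{alg2} satisfies \eqref{sep}.
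\end{itemize}
\end{Theorem}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] We use polynomial approximation of the inverse, as in \cite{DMS}. By symmetry take $j=1$, and put $Y_k=V^{-1/2}X_1^{(k)}V^{-1/2}$, so that $0<Y_k\leq I$. Let $H_k$ be the symmetric block tridiagonal matrix with $k$ zero diagonal blocks and subdiagonal blocks $M_1,M_2,M_1,\ldots$.

The matrix $H_k$ is a principal submatrix of a larger cyclic matrix with the same pattern and an even number of blocks. The discrete Fourier transform splits the latter into blocks
\[
\bb0&(M_1+\lambda M_2^\top)^H\\M_1+\lambda M_2^\top&0\eb,\qquad\lambda\in\T,
\]
of norm $g_V(-\lambda)$. Hence $\|H_k\|\leq\kappa$. Repeated Schur complementation shows that $Y_k^{-1}$ is the leading block of $(I-H_k)^{-1}$.

The leading blocks of $H_k^a$ and $H_l^a$ agree for $0\leq a<2k$, since a walk from block $1$ to block $k+1$ and back needs $2k$ steps. With the Chebyshev polynomials $T_a$ we have
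\[
\frac1{1-\kappa y}=\frac1{\sqrt{1-\kappa^2}}\Big(1+2\sum_{a\geq1}q^aT_a(y)\Big),\qquad|y|\leq1.
\]
The terms with $a\geq2k$ contribute at most $\delta_k/2$ in modulus. Therefore $\|Y_l^{-1}-Y_k^{-1}\|\leq\delta_k$. The identity $Y_k-Y_l=Y_k(Y_l^{-1}-Y_k^{-1})Y_l$ gives the upper bound, and Lemma~\ref{pair} gives the lower one.

\item[2.] We have $\kappa((1-\epsilon)V)\leq(1-2\epsilon)/(1-\epsilon)\leq1-\epsilon$. For the matrix $(1-\epsilon)V$ it follows that $\sqrt{1-\kappa^2}\geq\sqrt\epsilon$ and $q\leq1/(1+\sqrt\epsilon)$. Thus $\delta_k\leq8\epsilon^{-1}e^{-k\sqrt\epsilon}$, which is at most $\epsilon$ for $k=2r^\ell$. Part (1) now yields
\[
X_1^{(k)}\leq X_1^{(k+1)}+\epsilon V=V-\Omega_1^\top(X_2^{(k)})^{-1}\Omega_1,
\]
and the analogous inequality for $X_2^{(k)}$. Apply Lemma~\ref{split}.
\end{itemize}
\end{proof}

\section{Matrix-valued tests}

From now on the number $p$ of parties is arbitrary. A \emph{test of size $k$} is a tuple $S=(S_1,\ldots,S_p)$ of Hermitian $k\times k$ matrices with $\|S_j\|\leq1$. We say that $V$ \emph{passes} $S$ if
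\begin{align}\label{test}
V\otimes I_k+\sum_{j=1}^pi\Omega_j\otimes S_j\geq0.
\end{align}
The vacuum $V=I$ passes every test. A direct sum of covariance matrices, with each party keeping its own modes, passes $S$ exactly when all summands do. By Theorem~\ref{main} and Remark~\ref{meaning}, tests of size $2$ characterize separability when $p=2$.

\subsection{The conversion of Gaussian states}

Gaussian local operations and classical communication (GLOCC) are generated by the following steps \cite{ESP,Fiurasek,GC}:
\begin{itemize}
\item[(o1)] a party adds a mode in the vacuum state, or discards a mode;
\item[(o2)] a party applies a symplectic transformation to its quadratures;
\item[(o3)] a party measures the position of a mode, which is then removed, and all parties displace their remaining quadratures by multiples of the outcome.
\end{itemize}
Conditioning on the outcome in (o3) gives nothing further, because the conditional covariance is also obtained by displacing with the negatives of the regression coefficients. We write $V\rightarrow W$ if finitely many such steps turn $V$ into $W$. The forms belonging to $W$ are denoted by $\Omega_j'$.

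The next lemma expresses GLOCC as a simultaneous congruence. Tuples of local commutation forms play a similar role for stabilizer states in \cite{EKK}.

\begin{Lemma}\label{glocc}
$V\rightarrow W$ if and only if there is a real matrix $T$ such that
\begin{align}\label{cong}
T^\top(V\oplus I)T=W,\qquad T^\top\widehat\Omega_jT=\Omega_j'\quad(j=1,\ldots,p).
\end{align}
Here $I$ stands for finitely many vacuum modes distributed among the parties, and $\widehat\Omega_j$ are the forms belonging to $V\oplus I$.
\end{Lemma}
\begin{proof}
Each step replaces the vector $x$ of quadratures, including those of added modes, by $T^\top x$, with $T$ as in \eqref{cong}. In (o3) the forms are preserved because the position of the measured mode occurs in $T^\top x$ but its momentum does not. Relations of the form \eqref{cong} are closed under composition. This proves necessity.

Conversely, let $T_{jk}$ be the block of $T$ with input party $j$ and output party $k$. The second condition in \eqref{cong} says that $T_{jj}^\top JT_{jj}=J$, and that $T_{jk}^\top JT_{jl}=0$ unless $k=l=j$. So the columns of $T_{jj}$ form a symplectic basis of their span. The columns of the $T_{jk}$, $k\neq j$, span an isotropic subspace of the symplectic complement of that span.

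Let $x_j$ be the quadratures of party $j$. After a step (o2), the entries of $T_{jj}^\top x_j$ are the quadratures of its first modes. The entries of $T_{jk}^\top x_j$, $k\neq j$, are then linear combinations of the positions of its other modes. Measuring these positions and displacing by (o3) leaves party $k$ with $\sum_jT_{jk}^\top x_j$, as required.
\end{proof}

With this lemma, the conversion problem yields to a real form of Arveson's separation argument for matrix ranges \cite{Arveson}; compare \cite{HKM}.

\begin{Theorem}\label{convert}
Let $V$ and $W$ be $p$-party covariance matrices, and let $W$ have order $N'$. The following are equivalent.
\begin{itemize}
\item[(1)] $V^{\oplus m}\rightarrow W$ for some $m$.
\item[(2)] $W$ passes every test that $V$ passes.
\item[(3)] $W$ passes every test of size $N'$ that $V$ passes.
\item[(4)] $V^{\oplus m}\rightarrow W$ for $m=(p+1)N'^2$.
\end{itemize}
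These conditions amount to the feasibility of one semidefinite program of polynomial size.
\end{Theorem}
\begin{proof}
Congruence of \eqref{test} by $T\otimes I_k$ shows that (1) implies (2). Clearly (2) implies (3), and (4) implies (1).

Let $\widehat V=V\oplus I_{2p}$, with one vacuum mode for each party, and let $\widehat\Omega_j$ be its forms. Let $\mathcal C$ be the convex cone generated by the tuples
\[
(T^\top\widehat VT,\ T^\top\widehat\Omega_1T,\ \ldots,\ T^\top\widehat\Omega_pT),
\]
where $T$ runs over the real matrices with $N'$ columns. Since $\widehat V>0$, the generators with $\tr T^\top\widehat VT=1$ form a compact subset of a hyperplane that misses the origin. Hence $\mathcal C$ is closed.

Suppose that $(W,\Omega_1',\ldots,\Omega_p')\in\mathcal C$. By Carath\'eodory's theorem it is a sum of at most $(p+1)N'^2$ generators. Stacking their matrices $T$ and using Lemma~\ref{glocc} gives (4).

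Suppose instead that this tuple lies outside $\mathcal C$. Separation provides a real symmetric $Y_0$ and real skew-symmetric $Y_1,\ldots,Y_p$ such that
\begin{align}\label{separate}
\widehat V\otimes Y_0+\sum_j\widehat\Omega_j\otimes Y_j\geq0,\qquad\tr(Y_0W)+\sum_j\tr(Y_j^\top\Omega_j')<0.
\end{align}
Indeed, the separating functional, evaluated on a generator, is the quadratic form of the first matrix at $\mathrm{vec}\,T=\sum_{a,b}T_{ab}\,e_a\otimes e_b$. The vacuum mode of party $j$ gives $I_2\otimes Y_0+J\otimes Y_j\geq0$, that is, $Y_0\pm iY_j\geq0$. Adding a small multiple of $I$ to $Y_0$ preserves \eqref{separate}, so we may assume $Y_0>0$. Then
\[
S_j=-iY_0^{-1/2}Y_jY_0^{-1/2}
\]
is a test of size $N'$ that $V$ passes. On the other hand, the quadratic form of $W\otimes Y_0+\sum_j\Omega_j'\otimes Y_j$ is negative at $\mathrm{vec}\,I$. So $W$ fails this test, and (3) is false.

Thus all four conditions are equivalent to membership in $\mathcal C$. That membership is a system of linear equations for the positive semidefinite matrix $\sum(\mathrm{vec}\,T)(\mathrm{vec}\,T)^\top$.
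\end{proof}

\begin{Corollary}\label{cor}
Let $p=2$.
\begin{itemize}
\item[(1)] There is an infinite sequence of nonseparable PPT covariance matrices with $n_1=n_2=2$, none of which can be obtained by GLOCC from any finite collection of copies of the others.
\item[(2)] Let $\sigma_l(\theta)$ be the singular values of $M_1+e^{i\theta}M_2$. The quantity
\[
\mathcal E(V)=\frac1{2\pi}\int_0^{2\pi}\sum_l\max\{0,\ln\sigma_l(\theta)\}\,d\theta
\]
is additive under direct sums, does not increase under GLOCC, and vanishes exactly on the separable covariance matrices.
\end{itemize}
\end{Corollary}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] Choose disjoint open intervals $I_k\subset(0,\pi)$ and points $\alpha_k\in I_k$. On $[0,\pi]$, the function $h_{\alpha_k}(e^{i\theta})$ attains its maximum $2$ only at $\alpha_k$. Choose $t_k<2$ larger than its maximum on $[0,\pi]\setminus I_k$. For small $s$, the matrix $V_k=t_kV_{\alpha_k,s}$ has $g_{V_k}(e^{i\theta})\leq1$ on $[0,\pi]\setminus I_k$ and $g_{V_k}(e^{i\alpha_k})>1$. It is a PPT covariance matrix, and it fails a test that every other $V_l$ passes.
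\item[2.] Additivity is immediate, and the last assertion follows from Theorem~\ref{main} and continuity. If \eqref{cong} holds, then $(V\oplus I)^{1/2}TW^{-1/2}$ is an isometry. It compresses the matrix $M_1+\lambda M_2$ of $V\oplus I$ to that of $W$. A compression does not increase singular values, and the vacuum contributes only singular values equal to $1$.
\end{itemize}
\end{proof}

\subsection{The case of three parties}

We now show that Theorem~\ref{main} depends on having only two parties. The examples have the form $V=I+P$ with $P\geq0$. Such matrices are always separable, and the question is whether they lie on the boundary.

\begin{Lemma}\label{boundary}
Let $P\geq0$ be real. Then $\kappa(I+P)=1$ if and only if there is a nonzero real $G\geq0$ such that $PG=0$ and every diagonal block $G_{jj}$ commutes with $J$.
\end{Lemma}
\begin{proof}
Let $G$ be such a matrix, and let $t(I+P)\geq\bigoplus_j\gamma_j$ as in \eqref{sep}. The matrix $G_{jj}(I-iJ)$ is positive semidefinite, and $G_{jj}J$ is skew-symmetric. Therefore
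\[
0\leq\tr\big((\gamma_j+iJ)G_{jj}(I-iJ)\big)=\tr(\gamma_jG_{jj})-\tr G_{jj}.
\]
It follows that $t\tr G=\tr(t(I+P)G)\geq\tr G$, so $t\geq1$.

Now suppose that there is no such $G$. Consider the space of matrices $H=\bigoplus_jH_j$, with $H_j$ real symmetric and $H_jJ=-JH_j$. Its orthogonal complement in the real symmetric matrices consists of those whose diagonal blocks commute with $J$. By the theorem of the alternative, some $H$ in this space is positive definite on $\ker P$. Then $cP+H>0$ for large $c$, and so
\[
I+P-e^{-\epsilon H}=P+\epsilon H+O(\epsilon^2)>0
\]
for small $\epsilon>0$. Moreover, $e^{-\epsilon H_j}+iJ=e^{-\epsilon H_j/2}(I+iJ)e^{-\epsilon H_j/2}\geq0$. Hence $\kappa(I+P)<1$.
\end{proof}

By \emph{strict semidefinite feasibility} we mean the following problem: given rational symmetric $d\times d$ matrices $B_1,\ldots,B_s$, decide whether some real linear combination of them is positive definite. Every strict linear matrix inequality can be put in this form by homogenization. To our knowledge, no polynomial-time algorithm for it is known; see \cite{Ramana} for the complexity of exact semidefinite programming.

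\begin{Theorem}\label{three}
Let $p=3$.
\begin{itemize}
\item[(1)] Strict semidefinite feasibility and the problem of deciding whether $\kappa(V)<1$ for a rational covariance matrix $V$ reduce to each other in polynomial time.
\item[(2)] For every $k$ there is a nonseparable covariance matrix that passes all tests of size at most $k$.
\end{itemize}
\end{Theorem}
\begin{proof}
\par\noindent
\begin{itemize}
\item[1.] We have $\kappa(V)<1$ if and only if there are a real number $t$ and real symmetric $\gamma_j$ with
\[
t>0,\qquad tV-\gamma_1\oplus\gamma_2\oplus\gamma_3>0,\qquad\RR(\gamma_j+itJ)>0.
\]
This is one of the two reductions.

For the other, let $B_1,\ldots,B_s$ be given, and put $w=2d$ and $L=(s+1)w$. The $d\times w$ matrix $C_a=\frac12\bb I+B_a&i(I-B_a)\eb$ satisfies $C_aC_a^\top=B_a$. Denote its columns by $c_{a,1},\ldots,c_{a,w}$. For $\xi=(x_0,\ldots,x_L,y_0,\ldots,y_L)$ with $x_k,y_k\in\mathbb{R}^d$, put
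\[
\zeta_a=\sum_{k=1}^wc_{a,k}^\top x_{aw+k},\qquad a=1,\ldots,s,
\]
and form the three complex vectors
\begin{align*}
z_1&=(x_k+iy_k)_{0\leq k\leq L},\\
z_2&=(x_{k+1}+iy_k)_{0\leq k<L},\\
z_3&=\big(x_0-iy_0,\ (x_k+iy_k)_{1\leq k\leq w},\ \zeta_1,\ldots,\zeta_s\big).
\end{align*}
Give party $j$ one mode for each scalar entry of $z_j$, with the real and imaginary parts of that entry as its quadratures. This defines a rational linear map $\xi\mapsto\Pi\xi\in\mathbb{R}^N$. It is injective because $z_1$ determines $\xi$. Set
\[
P=I-\Pi(\Pi^\top\Pi)^{-1}\Pi^\top,\qquad V=I+P.
\]
This rational covariance matrix is computable in polynomial time.

The real matrices $G\geq0$ with $PG=0$ are exactly the matrices $\E(\Pi\xi)(\Pi\xi)^\top$, where $\xi$ is a centered random vector with finite second moments. The block $G_{jj}$ commutes with $J$ exactly when $\E z_jz_j^\top=0$. By Lemma~\ref{boundary}, $\kappa(V)=1$ if and only if some nonzero random $\xi$ satisfies
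\begin{align}\label{proper}
\E z_1z_1^\top=0,\qquad\E z_2z_2^\top=0,\qquad\E z_3z_3^\top=0.
\end{align}
We claim that this happens if and only if there is a nonzero real $R_0\geq0$ with $\tr(B_aR_0)=0$ for all $a$.

Assume \eqref{proper}. The real parts of the first two equations give
\begin{align*}
\E x_kx_l^\top&=\E y_ky_l^\top\quad(0\leq k,l\leq L),\\
\E x_{k+1}x_{l+1}^\top&=\E y_ky_l^\top\quad(0\leq k,l<L).
\end{align*}
So $\E x_kx_l^\top=R_{l-k}$ depends only on $l-k$, and $R_0\neq0$ because $\xi$ is nonzero. For $1\leq k\leq w$, the first and third equations give $\E(x_0\pm iy_0)(x_k+iy_k)^\top=0$. Adding these and taking real parts yields $R_k=0$. Consequently
\[
0=\E\zeta_a^2=\sum_{k=1}^wc_{a,k}^\top R_0c_{a,k}=\tr(B_aR_0).
\]

Conversely, given such an $R_0$, take all $x_k$ and $y_k$ independent and centered, with covariance $R_0$. The displayed components of each $z_j$ involve disjoint sets of these vectors, so they are independent. Each such component $z$ has $\E zz^\top=0$; for $z=\zeta_a$ this is the equation $\tr(B_aR_0)=0$. Hence \eqref{proper} holds, and the claim is proved.

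By the theorem of the alternative, $R_0$ exists exactly when no combination of the $B_a$ is positive definite. Since $\kappa(V)\leq1$ in all cases, $\kappa(V)<1$ is equivalent to strict feasibility.

\item[2.] Use the same construction with $d>2k$ and with the $B_a$ spanning the traceless symmetric matrices. Then $\kappa(V)=1$. For every $G$ as in Lemma~\ref{boundary}, the matrix $R_0$ is a positive multiple of $I_d$. As $\Pi$ is injective, $G$ has rank at least $d$.

We claim that \eqref{test} holds strictly for every test of size at most $k$. Its left-hand side is the sum of the positive semidefinite matrices $P\otimes I$ and $I+\sum_ji\Omega_j\otimes S_j$. Suppose that it has a null vector. Regard this vector as a nonzero matrix $u$ with $N$ rows, at most $k$ columns, and row blocks $u_j$. Then $Pu=0$ and $u_j=-iJu_jS_j^\top$. It follows that
\[
u_ju_j^H\leq Ju_ju_j^HJ^\top,
\]
and equality holds because the traces agree. Thus $G=\re(uu^H)$ is as in Lemma~\ref{boundary} and has rank at most $2k<d$, a contradiction.

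By compactness, $tV$ passes all tests of size at most $k$ for some $t\in(0,1)$. The test $S_1=S_2=S_3=1$ shows that $tV$ is a covariance matrix. It is not separable, since $\kappa(tV)=1/t>1$.
\end{itemize}
\end{proof}

\section{Concluding remark}

The equations \eqref{NME} and the separability problem for faithful bipartite Gaussian states can each be expressed through the other. Under this correspondence, the solvability condition on the unit circle becomes a complete separability criterion, and the maximal solution gives a separable decomposition. Chiang's accelerated iteration computes such a decomposition in a number of steps that is logarithmic in the reciprocal of the margin and independent of the dimension.

Two questions are not settled here. Theorem~\ref{three} concerns the strict inequality $\kappa(V)<1$, and we have not proved the same hardness for $\kappa(V)\leq1$. Theorem~\ref{convert} decides whether $W$ can be made from copies of $V$, but not at what rate. For two parties and nonseparable $W$, Corollary~\ref{cor} bounds that rate by $\mathcal E(V)/\mathcal E(W)$, and it would be interesting to know its exact value.

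\end{document}
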